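# Non Parametric Forecasting of Rational Demand at Arbitrary Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consumer is *rational* if her purchases maximize a monotone utility function over her budget sets. Beigman and Vohra showed that the class of all rational demands has infinite fat shattering dimension, and obtained learnability by restricting to Lipschitz demands. We keep the whole class and measure errors in money. The *gap* of a forecast is the largest amount by which it violates the weak axiom of revealed preference against the consumer's true demand at any budget.

Fix the number of goods $d\ge2$ and let the budget sets lie in the unit cube. We give a deterministic polynomial time algorithm that, for every continuous monotone utility and every sequence of budgets, makes only $O(\varepsilon^{-(d+1)/2}\log(2/\varepsilon))$ forecasts with gap at least $\varepsilon$. This is optimal up to the logarithm. Suppose further that incomes exceed a small constant, and that utility is bounded and Lipschitz under proportional changes in consumption. Then the minimax utility lost by shopping on the consumer's behalf for $T$ periods has exact order $T^{(d-1)/(d+1)}$, and this order is attained within a factor $\log^2T$ in polynomial time. Neither convexity of preferences nor continuity of demand is assumed.

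## 1. INTRODUCTION

The theory of revealed preference has two uses. One is to decide whether observed purchases could have come from utility maximization. The other is to say what the consumer will buy next. The first was settled by Samuelson [19], Houthakker [13] and Afriat [1]. The second was taken up by Varian [21], who described the bundles at a new budget that are consistent with past data. This description carries no guarantee of accuracy, since it may exclude nothing however many observations are made.

Beigman and Vohra asked how much data a reliable forecast needs when nothing is known about the distribution of prices. They measure error by the distance between bundles, and find that rational demands then have infinite fat shattering dimension [7]. In [8] they bound this dimension for Lipschitz demands by the size of a $d$-dimensional grid of prices. They ask whether rationality, which that argument does not use, can improve the bounds. The Lipschitz assumption is a strong one, and excludes even linear utility.

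We study this question with no regularity assumption on demand and no distribution on prices, and we measure errors in money. There are $d\ge2$ goods, the budget sets lie in the unit cube, and utility is continuous and monotone. All constants depend on $d$. The main results are as follows.

1. A deterministic algorithm, using $O(t^6)$ arithmetic operations in period $t$, makes $O(\varepsilon^{-(d+1)/2}\log(2/\varepsilon))$ forecasts with gap at least $\varepsilon$ over an infinite horizon, for all $\varepsilon\in(0,1]$ at once (Theorem 7 and Corollary 8). This is roughly the square root of the size of an $\varepsilon$-grid of budgets. A distribution free PAC bound follows (Corollary 9).
2. Both bounds are optimal up to the logarithm, the second at constant confidence (Theorem 3).
3. Suppose utility is income-Lipschitz (Definition 1) and incomes are at least a fixed $\rho\le1/(5d)$. Then the minimax utility regret over $T$ periods has exact order $T^{(d-1)/(d+1)}$ (Theorems 3 and 13). The polynomial time algorithm is within a factor $\log^2T$ of this (Theorem 12).

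The algorithm keeps weights on hypothetical observations, and forecasts the bundle that contradicts the least weight. Its analysis rests on a volume inequality (Lemma 6). A forecast with gap $\gamma$ is refuted by a set of bundles with their supporting prices, and also by a set of budgets with their demands. Either set may be small, but the product of their volumes is at least of order $\gamma^{d+1}$.

Previous work follows three approaches. The first keeps the class general and lets the observed budgets become dense. Mas-Colell [18] and Kübler et al. [15] prove that preferences and demand are then recovered in the limit, under regularity conditions and without rates.

The second fixes a functional form. Zadimoghaddam and Roth [22] and Balcan et al. [5] learn linear, separable and other structured utilities from random budgets. Amin et al. [3] treat linear utility sequentially. The utility regret we use is that of online inverse optimization [6], where linear objectives admit regret bounded independently of the horizon [11, 12]. We know of no earlier optimal rate for general utilities at arbitrary prices.

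The third approach is learning from demonstrations. Our weighting rule, which promotes the hypotheses that object to the learner's own answer, is due to Joshi et al. [14] and has a precursor in Syed and Schapire [20]. Applied to a net of utility functions it takes exponential time. The volume inequality allows us to apply it to polynomially many single observations instead. The idea of playing a region against its polar comes from the approximation of convex bodies, in particular from Arya et al. [4].

## 2. DEMAND AND RATIONALITY

Prices lie in $\Delta=\{p\in\mathbb R^d: p_i>0,\ \sum_ip_i=1\}$, so one unit of money buys the basket $\mathbf 1=(1,\dots,1)$. A *budget* is a pair $(p,I)$ with $p\in\Delta$ and income $I>0$. Its budget set is $B(p,I)=\{x\in\mathbb R^d_+:p\cdot x\le I\}$.

A *utility* is a continuous function $u:\mathbb R^d_+\to\mathbb R$ that is nondecreasing, and that increases strictly when all coordinates do. A bundle is *demanded* at $(p,I)$ if it maximizes $u$ on $B(p,I)$. Such a bundle costs exactly $I$, and it need not be unique. The maximal utility is denoted $u^*(p,I)$.

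As in [8], forecasts are required for budget sets inside $[0,1]^d$, that is, for budgets in
$$\Gamma=\{(p,I):0<I\le\min_ip_i\}.$$

The following condition is needed only for the upper bounds on regret.

DEFINITION 1. *A utility is* income-Lipschitz *if it takes values in $[0,1]$ and $u(\lambda x)\le u(x)+\lambda-1$ for all $x\ge0$ and $\lambda\ge1$.*

Scaling down a demanded bundle gives
$$u^*(q,J+\tau)\le u^*(q,J)+\tau/J\qquad(\tau\ge0).\tag{1}$$
Unlike the condition of the same name in [8], this one restricts utility and allows demand to jump. Every concave utility with values in $[0,1]$ satisfies it. So does, after an affine rescaling, every utility that is Lipschitz on the unit cube, once it is redefined outside the cube as $u(x\wedge\mathbf 1)+\sum_i(1-1/\max\{x_i,1\})$.

Throughout,
$$\kappa=\frac{d+1}{2}.$$
We write $\|\cdot\|$ for the supremum norm and $|A|$ for the volume of a Euclidean set. The positive constants $c_d$ and $C_d$ depend only on $d$ and may change between occurrences.

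## 3. REVEALED PREFERENCE

### 3.1 Consistent Forecasts

We use Afriat's theorem [1] in the following form.

THEOREM 1. *Suppose $x_i$ is demanded at $(p_i,p_i\cdot x_i)$ under a common utility, for $i=1,\dots,n$. Then there are numbers $u_i$ and $\lambda_i>0$ such that*
$$\bar u(x)=\min_i\{u_i+\lambda_ip_i\cdot(x-x_i)\}$$
*satisfies $\bar u(x_i)=u_i$ for all $i$.*

The function $\bar u$ is concave and strictly increasing on $\mathbb R^d$, and each $x_i$ is demanded under $\bar u$ as well.

Consistency alone does not make a forecast good. If the price vector $p$ never changes and only income varies, then $u(x)=p\cdot x$ rationalizes the data together with any forecast that exhausts the budget. We therefore use $\bar u$ only in the analysis.

### 3.2 The Gap of a Forecast

DEFINITION 2. *Let $(p,I)\in\Gamma$, $y\ge0$ and $p\cdot y=I$. The* gap *of $y$ is*
$$\operatorname{gap}_u(p,y)=\sup_{(q,z)}\ \min\{p\cdot(y-z),\ q\cdot(z-y)\},$$
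*where $q\in\Delta$ and $z$ is demanded under $u$ at $(q,q\cdot z)$. This budget need not belong to $\Gamma$.*

When both terms are positive, each of $y$ and $z$ is chosen while the other is strictly cheaper, contrary to the weak axiom. The gap is the sum of money that must be written off to remove every such conflict. It is an additive form of Afriat's efficiency index [2] for cycles of length two, taken against the consumer's entire demand. It lies in $[0,1/2]$, and vanishes if $y$ is demanded.

Where demand is a Lipschitz function, the gap also controls the squared error of [8]. Let $x$ be the demand at $(p,I)$, and put $v=x-y$ and $q=p+\lambda v$. Let $z$ be the demand at prices $q$ and income $q\cdot(x+y)/2$. If demand is Lipschitz near $(p,I)$, then $\|z-x\|_2\le\|v\|_2/4$ for some small $\lambda>0$ independent of $y$. We get $q\cdot(z-y)=\lambda\|v\|_2^2/2$ and $p\cdot(y-z)\ge\lambda\|v\|_2^2/4$. After normalizing $q$, the gap is at least $\lambda\|x-y\|_2^2/4$.

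## 4. SEQUENTIAL LEARNING

In period $t=1,2,\dots$ a budget $(p_t,I_t)\in\Gamma$ is announced. It may depend on everything that has happened so far. The algorithm returns a *forecast* $y_t\ge0$ with $p_t\cdot y_t=I_t$, and a *recommendation* $\hat x_t\in B(p_t,I_t)$. It then observes a purchase $x_t\ge0$ with $p_t\cdot x_t=I_t$. Unless we say otherwise, every $x_t$ is demanded under one unknown utility $u$, with ties broken arbitrarily.

Forecasts and recommendations are judged by
$$\gamma_t=\operatorname{gap}_u(p_t,y_t),\qquad \operatorname{Reg}_T=\sum_{t\le T}\big(u(x_t)-u(\hat x_t)\big).$$
The algorithm observes neither quantity, so it is not told when it has erred. Our upper bounds hold at once for all utilities in the stated class that explain the purchases.

In the PAC version of the problem, $n$ observations are drawn independently from an unknown distribution, and the forecast is judged at a fresh budget from the same distribution.

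## 5. LOWER BOUND

We hide independent signs in small facets of the indifference surfaces.

LEMMA 2. *For $0<r\le1/(32d)$ there are $M\ge\max\{2,c_dr^{-(d+1)}\}$ budgets in $\Gamma$ with incomes at least $1/(5d)$, and quasiconcave income-Lipschitz utilities $u_\sigma$, $\sigma\in\{-1,1\}^M$, with the following properties.*

1. *The demand at budget $i$ is unique and depends only on $\sigma_i$.*
2. *For each $y$ affordable at budget $i$ there is a value of $\sigma_i$ under which, whatever the other signs, $y$ loses utility at least $r^2/8$. If $y$ exhausts the budget, its gap is then at least $r^2/2$.*

Proof: Write $x=\xi+h\mathbf 1$ with $\xi\perp\mathbf 1$. Put $R=1/(4d)$ and fix a Euclidean unit vector $\mathbf e\perp\mathbf 1$. Choose at least $c_dr^{-(d-1)}$ points $\xi_j\perp\mathbf 1$ with $\|\xi_j\|_2\le R/2$ and mutual Euclidean distances at least $6r$. Let $\ell_k=R+6kr^2$, for the integers $k\ge0$ with $\ell_k\le2R$. The budgets and signs are indexed by the pairs $(j,k)$.

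Let $\psi(\xi)$ equal $\frac12\|\xi\|_2^2$ for $\|\xi\|_2\le R$, and $R\|\xi\|_2-R^2/2$ otherwise. The function
$$A_{jk}(\xi)=\tfrac12\|\xi\|_2^2+2r^2-\tfrac12\|\xi-\xi_j+\sigma_{jk}r\mathbf e\|_2^2$$
is affine. It exceeds $\psi$, by at most $2r^2$, exactly on the open ball of radius $2r$ about $\xi_j-\sigma_{jk}r\mathbf e$. The function $\psi_k=\max\{\psi,\max_jA_{jk}\}$ is convex, with slopes of Euclidean norm at most $R$.

Set $\Psi(\ell,\xi)=\psi_k(\xi)$ on the band $|\ell-\ell_k|\le r^2$. Interpolate linearly in $\ell$ between consecutive bands, and extend constantly beyond the extreme ones. Then $\Psi$ is convex in $\xi$ and $\frac12$-Lipschitz in $\ell$. Define $U(x)$ as the unique solution of $h=U+\Psi(U,\xi)$.

For each $\ell$, the function $h-\Psi(\ell,\xi)$ is concave in $x$, and increases in each coordinate at a rate between $3/(4d)$ and $5/(4d)$. Hence $U$ is quasiconcave, and increases in each coordinate at a rate between $1/(2d)$ and $5/(2d)$. So $W=U-U(0)$ satisfies $W(\lambda x)-W(x)\le5(\lambda-1)W(x)$ for $x\ge0$ and $\lambda\ge1$. It follows that $u_\sigma=W/(2+2W)$ is income-Lipschitz.

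The budget $(j,k)$ is
$$p=\tfrac1d\mathbf 1-\xi_j,\qquad I=\ell_k-\tfrac12\|\xi_j\|_2^2+\tfrac12r^2 .$$
It satisfies $1/(5d)\le I\le3/(4d)\le\min_ip_i$. Abbreviate $s=\sigma_{jk}$ and $v=\xi-\xi_j$, and let
$$G(v)=\psi_k(\xi_j+v)-\tfrac12\|\xi_j\|_2^2-\xi_j\cdot v .$$
For $|\ell-\ell_k|\le r^2$ we have
$$U(x)\ge\ell\iff p\cdot x-I\ge\ell-\ell_k+G(v)-\tfrac12r^2,\tag{2}$$
and likewise with strict inequalities.

The convex function $G$ is at least $\frac32r^2-sr\,\mathbf e\cdot v$ everywhere. For $\|v\|_2\le3r$ it equals the larger of this and $\frac12\|v\|_2^2$. Its unique minimizer is therefore $v=sr\mathbf e$, with value $r^2/2$. By (2), the unique demand is the point $x^*$ of the budget plane with $v=sr\mathbf e$, and $U(x^*)=\ell_k$. Its coordinates are at least $3R/8$, so it is indeed a bundle. This proves the first property.

Given an affordable $y$ with coordinate $v_y$, choose $s$ so that $s\,\mathbf e\cdot v_y\le0$. Then $G(v_y)\ge\frac32r^2$, and (2) gives $U(y)\le\ell_k-r^2$. Since $W(x^*)\le1$, the loss in $u_\sigma$ is at least $r^2/8$.

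Finally put $z=x^*-\frac12r^2\mathbf 1\ge0$ and $q=p+sr\mathbf e\in\Delta$. If $U(x)>U(z)=\ell_k-r^2/2$, then (2) gives
$$p\cdot x+sr\,\mathbf e\cdot v>I+r^2/2,$$
which says $q\cdot x>q\cdot z$. So $z$ is demanded at $(q,q\cdot z)$. If $p\cdot y=I$, then $p\cdot(y-z)=r^2/2$ and $q\cdot(z-y)=r^2/2-sr\,\mathbf e\cdot v_y\ge r^2/2$. □

THEOREM 3. *Let $0<\varepsilon\le c_d$. For every algorithm, possibly randomized, each of the following holds for some quasiconcave income-Lipschitz utility, using budgets in $\Gamma$ with incomes at least $1/(5d)$.*

1. *On some sequence of budgets, the expected number of periods with $\gamma_t\ge\varepsilon$ is at least $c_d\varepsilon^{-\kappa}$.*
2. *For each $n\ge1$ there is a distribution of budgets under which, after $n$ observations, the forecast has gap at least $\varepsilon$ with probability at least $c_d\min\{1,\varepsilon^{-\kappa}/n\}$.*
3. *For each $T$ there is a sequence of budgets on which $\operatorname{Reg}_T$ and $\sum_{t\le T}\gamma_t$ have expectation at least $c_dT^{1-1/\kappa}$.*

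Proof: Draw $\sigma$ uniformly. At a budget not seen before, its sign is independent of the algorithm's answer. The errors of Lemma 2 then occur with probability at least $1/2$.

For (1), take $r=\sqrt{2\varepsilon}$ and present each budget once.

For (2), take the same $r$ and let $\theta=\min\{1,M/(2n)\}$. Give mass $\theta/M$ to each budget but the first, and the remaining mass to the first. The test budget is unseen with probability at least $\theta\frac{M-1}{M}(1-n\theta/M)\ge\theta/4$.

For (3), take $r=c_dT^{-1/(d+1)}$ with $M\ge T$, and present $T$ distinct budgets. In each case, averaging yields a fixed $\sigma$; in (3) it is chosen separately for the two quantities. □

## 6. UPPER BOUNDS

### 6.1 Weighted Objections

Let $(\Omega,\pi)$ be a probability space, whose points we call *claims*. In period $t$ there is a finite set $G_t$ of candidates. For each $g\in G_t$, a measurable set $O_t(g)\subset\Omega$ of claims *objects* to $g$.

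Starting from weights $w_1\equiv1$, we choose $g_t\in G_t$ to minimize $\int_{O_t(g)}w_t\,d\pi$. A candidate $\bar g_t\in G_t$ is then revealed, and we set
$$w_{t+1}=w_t\cdot\Big(1+\tfrac12\mathbb 1_{O_t(g_t)}-\tfrac12\mathbb 1_{O_t(\bar g_t)}\Big).\tag{3}$$
The next lemma is a version of the argument of Joshi et al. [14].

LEMMA 4. *Let $\pi(A)>0$. Suppose that during the first $T$ periods every claim in $A$ objects to $g_t$ at least $n$ times, and to $\bar g_t$ at most $k$ times. Then $n\le2k+3\ln(1/\pi(A))$.*

Proof: By the choice of $g_t$, the total weight $\int w_t\,d\pi$ never increases. For $i,j\in\{0,1\}$ we have $1+i/2-j/2\ge(3/2)^i2^{-j}$. Hence $\pi(A)(3/2)^n2^{-k}\le1$. □

### 6.2 Quantization

Let $\eta_t$ be the largest power of two not exceeding $t^{-1/\kappa}$. Let $Q_t$ round each coordinate down to a multiple of $\eta_t$. The candidates are
$$G_t=\{g\in\eta_t\mathbb Z_+^d:\ I_t-\eta_t\le p_t\cdot g\le I_t\},$$
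and the revealed candidate is $\bar g_t=Q_t(x_t)\in G_t$. There are two kinds of claims.

A *preference claim* is a point $\omega=(\tilde a,\tilde J,\tilde b)$ of $[-2,2)^{2d+1}$, where $\tilde a,\tilde b\in\mathbb R^d$. It asserts that $\tilde b$ is strictly better than every $x\in[0,1]^d$ with $\tilde a\cdot x\le\tilde J$. These claims carry half the mass of $\pi$, spread uniformly. With $(a',J',b')=Q_t(\omega)$, the claim objects to $g$ if
$$a'\cdot g\le J'-3d\eta_t\quad\text{and}\quad p_t\cdot b'\le I_t-\eta_t .$$
If $x\in[0,1]^d$ and $\|x-g\|\le\eta_t$, then $|\tilde a\cdot x-a'\cdot g|\le3d\eta_t$. For such $x$ it follows that
$$\omega\text{ objects to }g\ \Longrightarrow\ \tilde a\cdot x\le\tilde J\ \text{ and }\ p_t\cdot\tilde b\le I_t,\tag{4}$$
$$\tilde a\cdot x\le\tilde J-7d\eta_t\ \text{ and }\ p_t\cdot\tilde b\le I_t-\eta_t\ \Longrightarrow\ \omega\text{ objects to }g.\tag{5}$$

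The second kind of claim is used only in section 7. Define the *novelty* of a bundle $x$ in period $t\ge2$ by
$$\nu_t(x)=\min_{s<t}\ \max\{0,\ p_t\cdot x_s-I_t,\ p_s\cdot x-I_s\},\tag{6}$$
and let $\nu_1\equiv1$. For each integer $j\ge0$ there is a *novelty claim* of mass $2^{-j-2}$. It objects to $g$ if $\nu_t(g)>2^{-j}\ge\eta_t$.

**Algorithm 1** Forecast

> **Input** $(p_t,I_t)$
> $g_t\leftarrow$ the lexicographically first $g\in G_t$ minimizing $\int_{O_t(g)}w_t\,d\pi$
> **Return** $y_t=g_t+(I_t-p_t\cdot g_t)\mathbf 1$
> **Observe** $x_t$
> $\bar g_t\leftarrow Q_t(x_t)$
> update the weights by (3)

Note that $g_t\le y_t\le g_t+\eta_t\mathbf 1$ and $p_t\cdot y_t=I_t$.

The grids are nested, so $w_t$ is constant on each of the $(4/\eta_t)^{2d+1}$ grid cells of preference claims. There are at most $(1+1/\eta_t)^d$ candidates, and $O(\log 2t)$ active novelty claims. Period $t$ therefore takes at most $C_d(\eta_t^{-(3d+1)}+t\eta_t^{-d})\le C_dt^6$ arithmetic operations.

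Now let $\bar u$ be concave and strictly increasing on $\mathbb R^d$. Consider a triple $(a,J,b)$ with $\|a\|_1\le1$, $|J|\le1$ and $b\in[0,1]^d$. Call it *valid* if
$$\bar u(x)\le\bar u(b)\quad\text{for all }x\in[0,1]^d\text{ with }a\cdot x\le J.$$
Say that it *refutes* a forecast $y$ at $(p,I)$ *with margin* $m$ if
$$a\cdot y\le J-m\quad\text{and}\quad p\cdot b\le I-m .$$

LEMMA 5. *Suppose $x_t$ is demanded under $\bar u$ in all but $k$ of the first $T$ periods, and let $0<m\le1$. A valid triple refutes $y_t$ with margin $\max\{m,28d\eta_t\}$ in at most $2k+C_d\ln(2/m)$ of these periods.*

Proof: Let $A$ be the set of preference claims within distance $m/(8d)$ of $(a,\,J-\frac m2,\,b+\frac m2\mathbf 1)$. Then $\pi(A)=\frac12(m/(16d))^{2d+1}$. For every claim in $A$ and every $x\in[0,1]^d$,
$$\tfrac m4\le(\tilde a\cdot x-\tilde J)-(a\cdot x-J)\le\tfrac{3m}4,\qquad \tfrac m4\mathbf 1\le\tilde b-b\le\tfrac{3m}4\mathbf 1 .$$
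In each period being counted, (5) with $x=y_t$ shows that every claim in $A$ objects to $g_t$.

Suppose a claim in $A$ objects to $\bar g_t$. By (4) with $x=x_t$, the bundle $\tilde b$ is affordable and $a\cdot x_t\le J$. Validity gives $\bar u(x_t)\le\bar u(b)<\bar u(\tilde b)$, so $x_t$ is not demanded. This happens at most $k$ times. Now apply Lemma 4. □

### 6.3 A Volume Lemma

No valid triple refutes the algorithm often. It remains to show that a bad forecast is refuted by many of them. We fix two families of valid triples, which depend only on $\bar u$.

- For $b\in[0,1]^d$, let $a(b)\in\Delta$ be a normalized supergradient of $\bar u$ at $b$. The triple of $b$ is $(a(b),\,a(b)\cdot b,\,b)$.
- For $\|a\|_1\le1$ and $|J|\le1$, let $b(a,J)$ maximize $\bar u$ on $\{x\in[0,1]^d:a\cdot x\le J\}$, when this set is nonempty. The triple of $(a,J)$ is $(a,J,b(a,J))$.

LEMMA 6. *Let $(p,I)\in\Gamma$, $y\ge0$ and $p\cdot y=I$. Let $q\in\Delta$ and $z\ge0$ be such that $\bar u(x)\ge\bar u(z)$ implies $q\cdot x\ge q\cdot z$. Suppose*
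$$\alpha=p\cdot(y-z)\ge\gamma,\qquad\beta=q\cdot(z-y)\ge\gamma,\qquad\gamma>0 .$$
*Then there are convex sets $P\subset[0,1]^d$ and $P^*\subset[-1,1]^{d+1}$ such that the triple of each of their points refutes $y$ with margin $\gamma/64$, and*
$$|P|\,|P^*|\ge c_d\gamma^{d+1}.$$

Proof: Define
$$D=\{v:\ z+v\ge0,\ \ \bar u(z+v)\ge\bar u(z),\ \ p\cdot v\le\alpha/2,\ \ q\cdot v\le\beta/2\},$$
$$V=\operatorname{conv}(D\cup\{y-z\}),\qquad V^*=\{\phi:|\phi\cdot v|\le1\text{ for all }v\in V\}.$$
The set $D$ is compact and convex, and contains $[0,\gamma/2]^d$. Testing $\phi\in V^*$ on two vertices of this cube gives $\|\phi\|_1\le4/\gamma$.

We first bound the volume product, by the classical argument going back to Mahler [17]. Choose $v_1,\dots,v_d\in V$ to maximize $\Theta=|\det(v_1,\dots,v_d)|$. Since $0\in V$, we have $|V|\ge\Theta/d!$. By Cramer's rule, every point of $V$ equals $\sum_i t_iv_i$ with $|t_i|\le1$. So $V^*$ contains $\{\phi:\sum_i|\phi\cdot v_i|\le1\}$, which has volume $2^d/(d!\,\Theta)$. Hence
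$$|V|\,|V^*|\ge2^d/(d!)^2.\tag{7}$$

*The bundles.* Let
$$P=\tfrac12(y+z)+\tfrac\gamma{16}\mathbf 1+\tfrac14V .$$
A point of $V$ has the form $\lambda(y-z)+(1-\lambda)v$ with $v\in D$ and $\lambda\in[0,1]$. The corresponding point of $P$ is
$$b=sy+(1-s)x+\tfrac\gamma{16}\mathbf 1,\qquad s=\tfrac12+\tfrac\lambda4,\qquad x=z+\tfrac{1-\lambda}{2-\lambda}v\in z+D .$$
Since $1/2\le s\le3/4$,
$$p\cdot b\le I-\tfrac\alpha8+\tfrac\gamma{16}\le I-\tfrac\gamma{16},\qquad q\cdot(b-z)\le-\tfrac\beta4+\tfrac\gamma{16}<0 .$$
As $b\ge0$, the first inequality puts $b$ in the unit cube. The second gives $\bar u(b)<\bar u(z)\le\bar u(x)$, and so $a(b)\cdot(x-b)>0$. Now
$$s(b-y)=\tfrac\gamma{16}\mathbf 1+(1-s)(x-b),$$
so $a(b)\cdot(b-y)\ge\gamma/16$. The triple of $b$ thus refutes $y$ with margin $\gamma/16$.

*The budgets.* Let $f=p/\alpha+q/\beta$, so that $f\cdot(y-z)=0$. Let $P^*$ consist of the pairs
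$$a=\tfrac\gamma4\big(f+\tfrac1{16}\phi\big),\qquad J=a\cdot z+\tfrac\gamma4\theta,\qquad\phi\in V^*,\quad\tfrac18\le\theta\le\tfrac14 .$$
They satisfy $\|a\|_1\le9/16$ and $|J|\le1$, because $z$ is affordable and so lies in the unit cube. Since $y-z\in V$,
$$a\cdot y-J\le\tfrac\gamma4\big(\tfrac1{16}-\theta\big)\le-\tfrac\gamma{64}.$$

The bundle $z$ is feasible in the definition of $b=b(a,J)$. Hence $b$ exists, $\bar u(b)\ge\bar u(z)$, and $v=b-z$ satisfies $q\cdot v\ge0$.

Suppose that $p\cdot v>\alpha/2$. Then $f\cdot v>1/2$. Put $v'=v/(2f\cdot v)$. The point $z+v'$ lies between $z$ and $b$. The numbers $p\cdot v'/\alpha$ and $q\cdot v'/\beta$ are nonnegative with sum $1/2$. Therefore $v'\in D$, and $|\phi\cdot v|\le2f\cdot v$. This gives
$$\big(f+\tfrac1{16}\phi\big)\cdot v\ \ge\ \tfrac78\,f\cdot v\ >\ \tfrac7{16}\ >\ \theta,$$
which contradicts $a\cdot b\le J$.

So $p\cdot b\le p\cdot z+\alpha/2\le I-\gamma/2$, and the triple of $(a,J)$ refutes $y$ with margin $\gamma/64$.

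Finally, $|P|=4^{-d}|V|$ and $|P^*|=(\gamma/64)^d(\gamma/32)|V^*|$. The lemma follows from (7). □

### 6.4 Upper Bound on the Gaps

THEOREM 7. *Let $u$ be any utility, and take any sequence of budgets in $\Gamma$. Suppose $x_t$ is demanded under $u$ in all but $k$ periods. Then for every $\varepsilon\in(0,1]$ the forecasts of algorithm 1 satisfy*
$$\sum_{t:\ \gamma_t\ge\varepsilon}\gamma_t^{(d+1)/2}\ \le\ C_d\Big(k+\ln\frac2\varepsilon\Big).$$

Proof: It suffices to bound the sum over $t\le T$, uniformly in $T$. Put $K=128\cdot28d$.

A period with $\varepsilon\le\gamma_t<K\eta_t$ has $t\le(K/\varepsilon)^\kappa$ and $\gamma_t^\kappa\le K^\kappa/t$. Such periods contribute at most $C_d\ln(2/\varepsilon)$.

Let $E$ be the set of $t\le T$ with $\gamma_t\ge\max\{\varepsilon,K\eta_t\}$. For each $t\in E$ choose a pair $(q_t,z_t)$ in Definition 2 for which both terms are at least $\gamma_t/2$. Apply Theorem 1 to these pairs, together with those observations $(p_t,x_t)$, $t\le T$, in which $x_t$ is demanded. Let $\bar u$ be the resulting function.

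For $t\in E$, Lemma 6 with $\gamma=\gamma_t/2$ gives sets $P_t$ and $P_t^*$. Their triples refute $y_t$ with margin
$$\gamma_t/128\ge\max\{\varepsilon/128,\ 28d\eta_t\}.$$
By Lemma 5, no point of $[0,1]^d$ lies in more than $N=2k+C_d\ln(2/\varepsilon)$ of the sets $P_t$. Likewise, no point of $[-1,1]^{d+1}$ lies in more than $N$ of the sets $P_t^*$. Therefore
$$c_d\sum_{t\in E}\gamma_t^\kappa\ \le\ \sum_{t\in E}2\sqrt{|P_t|\,|P_t^*|}\ \le\ \sum_{t\in E}\big(|P_t|+|P_t^*|\big)\ \le\ (1+2^{d+1})N .\qquad\square$$

From now on every purchase is demanded, so $k=0$.

COROLLARY 8. *For every $\varepsilon\in(0,1]$, at most $C_d\varepsilon^{-\kappa}\ln(2/\varepsilon)$ periods have $\gamma_t\ge\varepsilon$. For every $T$,*
$$\sum_{t\le T}\gamma_t\le C_dT^{1-1/\kappa}(\ln2T)^{1/\kappa}.$$

Proof: The first statement is immediate. Taking $\varepsilon=1/T$ gives $\sum_{t\le T}\gamma_t^\kappa\le C_d\ln2T$, and Hölder's inequality gives the second. □

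For the PAC problem we use the standard online to batch conversion (see [16]). Given $n$ observations, pick $t\in\{1,\dots,n\}$ uniformly. Run algorithm 1 on the first $t-1$ observations, and present the fresh budget as period $t$.

COROLLARY 9. *Take any utility, any distribution of budgets on $\Gamma$, and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, the chance that this forecast has gap at least $\varepsilon$ is at most*
$$\frac{C_d\,\varepsilon^{-\kappa}\ln(2/\varepsilon)+2\ln(1/\delta)}{n}.$$

Proof: Let $X_t$ be the indicator of $\gamma_t\ge\varepsilon$, and let $\mu_t$ be its mean given the first $t-1$ observations. The chance in question is $\frac1n\sum_t\mu_t$. The conditional mean of $2^{-X_t}$ is $1-\mu_t/2\le e^{-\mu_t/2}$, so $\prod_t2^{-X_t}e^{\mu_t/2}$ has expectation at most 1. By Markov's inequality, $\sum_t\mu_t\le2\sum_tX_t+2\ln(1/\delta)$ with probability at least $1-\delta$. Apply Corollary 8. □

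## 7. WELFARE FROM REVEALED PREFERENCE

When preferences are not convex, a bundle of gap zero can be poor. A mixture of two demanded bundles is an example. We therefore recommend a bundle that the consumer has already bought, scaled down if necessary, and use the forecast to select it. In the first period we set $\hat x_1=y_1$.

**Algorithm 2** Recommendation

> **Input** $(p_t,I_t)$ and the forecast $y_t$, where $t\ge2$
> $s\leftarrow$ an earlier period attaining the minimum in (6) for $x=y_t$
> **Return** $\hat x_t=x_s/\max\{1,\ p_t\cdot x_s/I_t\}$

LEMMA 10. *For every $\varepsilon\in(0,1]$, at most $C_d\varepsilon^{-\kappa}$ periods have $\nu_t(y_t)>\varepsilon$.*

Proof: We first prove this with $x_t$ in place of $y_t$, by a packing argument in the spirit of Dudley [10]. To period $t$ attach the cap
$$S_t=\{x_t-v:\ \|v\|_2\le1,\ p_t\cdot v\ge\|p_t\|_2-\varepsilon\}\subset[-1,2]^d .$$
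Since $\|p_t\|_2\le1$, its height is at least $\varepsilon$ and its volume at least $c_d\varepsilon^\kappa$. Suppose $s<t$ and $x_t-v=x_s-v'$ belongs to $S_t\cap S_s$. Then $p_t\cdot(x_s-x_t)=p_t\cdot(v'-v)\le\varepsilon$, and symmetrically $p_s\cdot(x_t-x_s)\le\varepsilon$. Hence $\nu_t(x_t)\le\varepsilon$. The periods with $\nu_t(x_t)>\varepsilon$ thus have disjoint caps, and number at most $C_d\varepsilon^{-\kappa}$.

Now choose $j$ with $\varepsilon/4<2^{-j}\le\varepsilon/2$. The function $\nu_t$ is nondecreasing and 1-Lipschitz. Since $\bar g_t\le x_t$, novelty claim $j$ objects to $\bar g_t$ only when $\nu_t(x_t)>2^{-j}$. By the previous paragraph and Lemma 4, it objects to $g_t$ at most $C_d\varepsilon^{-\kappa}$ times.

At most $C_d\varepsilon^{-\kappa}$ periods have $\eta_t>2^{-j}$. In every other period, $\nu_t(y_t)>\varepsilon$ implies $\nu_t(g_t)>2^{-j}$, so the claim objects to $g_t$. □

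The next lemma converts a gap into a utility loss. It uses a chain of budgets of the kind introduced by Samuelson [19] and Houthakker [13], with steps of doubling length.

LEMMA 11. *Let $u$ be income-Lipschitz and let all incomes be at least $\rho>0$. For $t\ge2$ and $\gamma_t<\gamma\le1$,*
$$u(x_t)-u(\hat x_t)\le\frac{2\nu_t(y_t)}\rho+\frac{\gamma}{\rho^2}\Big(2\Big\lceil\log_2\frac1\gamma\Big\rceil+1\Big).$$

Proof: Write $y=y_t$, $\nu=\nu_t(y)$ and $n=\lceil\log_2(1/\gamma)\rceil$. Let $s$ be the period chosen by algorithm 2. For $i=0,\dots,n$ put
$$q_i=p_t+2^{i-n}(p_s-p_t),\qquad J_i=q_i\cdot y+\gamma,$$
and let $z_i$ be demanded at $(q_i,J_i)$. Every coordinate of $q_i$ is at least $\rho$, and $\|y\|_1\ge\rho$. So $J_i\ge\rho^2$.

We have $q_0\cdot(x_t-y)=2^{-n}p_s\cdot(x_t-y)\le\gamma$. Thus $x_t$ is affordable at $(q_0,J_0)$, and $u(x_t)\le u(z_0)$.

For $i<n$ we have $q_i\cdot(z_i-y)=\gamma>\gamma_t$. The definition of the gap then forces $p_t\cdot(y-z_i)\le\gamma$. Since $q_{i+1}=2q_i-p_t$, it follows that $q_{i+1}\cdot z_i\le J_{i+1}+2\gamma$. By (1),
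$$u(z_i)\le u(z_{i+1})+2\gamma/\rho^2 .$$

At the end of the chain, $q_n=p_s$ and $J_n\le I_s+\nu+\gamma$. So $u(z_n)\le u(x_s)+(\nu+\gamma)/\rho$. Lastly $p_t\cdot x_s\le I_t+\nu$, so $u(x_s)\le u(\hat x_t)+\nu/\rho$. Adding these inequalities proves the lemma. □

THEOREM 12. *Let $u$ be income-Lipschitz, and take any sequence of budgets in $\Gamma$ with incomes at least $\rho>0$. For every $T$, algorithms 1 and 2 satisfy*
$$\operatorname{Reg}_T\le C_d\,\rho^{-2}\,T^{\frac{d-1}{d+1}}(\ln2T)^{\frac{d+3}{d+1}}.$$

Proof: The first period costs at most 1. For the others, apply Lemma 11 with $\gamma=\gamma_t+1/(2T)$. Corollary 8 bounds the sum of the second terms. For the first terms, Lemma 10 and $\kappa>1$ give
$$\sum_{t\le T}\nu_t(y_t)\le\int_0^1\min\{T,\ C_d\varepsilon^{-\kappa}\}\,d\varepsilon\le C_dT^{1-1/\kappa}.\qquad\square$$

The logarithms can be removed if running time is not restricted.

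THEOREM 13. *There is a deterministic algorithm that, under the assumptions of Theorem 12, satisfies*
$$\operatorname{Reg}_T\le C_d\,\rho^{-1}\,T^{\frac{d-1}{d+1}}$$
*for every $T$. Hence, for fixed $d\ge2$ and $0<\rho\le1/(5d)$, the minimax regret over income-Lipschitz utilities is $\Theta(T^{(d-1)/(d+1)})$.*

Proof: By a theorem of Bronshtein [9], for each $j\ge0$ the nonempty compact convex subsets of $[0,1]^d$ have a $2^{-j}$-net $\mathcal K_j$ in the Hausdorff metric with $\ln\#\mathcal K_j\le C_d2^{j(d-1)/2}$.

Run algorithms 1 and 2 with the preference claims replaced by claims $(j,K)$, $K\in\mathcal K_j$, each of mass $2^{-j-2}/\#\mathcal K_j$. Writing $\varepsilon=2^{-j}$, such a claim objects to $g$ if all of the following hold:

- $\eta_t\le\varepsilon$;
- some point of $K$ costs at most $I_t-\varepsilon$ at prices $p_t$;
- no point $x\in K$ satisfies $x\le g+2\varepsilon\mathbf 1$.

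Lemma 10 still holds, since its proof uses only the novelty claims.

Fix $j$ with $\varepsilon\le\rho/4$. For each multiple $\ell\in[0,1]$ of $\varepsilon$, let
$$K_\ell=\operatorname{conv}\{x\in[0,1]^d:u(x)\ge\ell\}.$$
If this set is nonempty, choose $K_\ell'\in\mathcal K_j$ within $\varepsilon$ of it.

The claim $(j,K_\ell')$ never objects to $\bar g_t$. Indeed, suppose the first two conditions hold. Then $K_\ell$ meets the budget set, so some bundle of utility at least $\ell$ is affordable. Thus $x_t\in K_\ell$, and $K'_\ell$ has a point below $\bar g_t+2\varepsilon\mathbf 1$. By Lemma 4, the claim objects to $g_t$ at most $C_d\varepsilon^{-(d-1)/2}$ times.

There are at most $1+1/\varepsilon$ levels. So in all but $C_d\varepsilon^{-\kappa}$ periods, none of these claims objects to $g_t$, and both $\eta_t\le\varepsilon$ and $\nu_t(y_t)\le\varepsilon$ hold.

Consider such a period, and let $s$ be chosen by algorithm 2. Let $\ell$ be the largest multiple of $\varepsilon$ not exceeding $u^*(p_t,I_t-2\varepsilon)$. By (1), $\ell\ge u(x_t)-4\varepsilon/\rho-\varepsilon$. The claim $(j,K'_\ell)$ satisfies the first two conditions, so it fails the third. Hence $K_\ell$ has a point below $y_t+3\varepsilon\mathbf 1$.

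That point costs at most $I_s+4\varepsilon$ at prices $p_s$. So does some bundle of utility at least $\ell$, because $K_\ell$ is the convex hull of such bundles. By (1), $u(x_s)\ge\ell-4\varepsilon/\rho$. Also $u(\hat x_t)\ge u(x_s)-\varepsilon/\rho$. The loss in this period is therefore at most $10\varepsilon/\rho$.

For $\varepsilon>\rho/4$ this bound on the loss is trivial. So for every $\tau\in(0,1]$, at most $C_d(\rho\tau)^{-\kappa}$ periods have loss above $\tau$. Integrating $\min\{T,C_d(\rho\tau)^{-\kappa}\}$ over $\tau$ gives the upper bound. The lower bound is Theorem 3. □

## 8. FUTURE RESEARCH

Our constants grow rapidly with the number of goods, and we have not tried to optimize them. The volume lemma uses the linearity of budgets, and it is natural to ask for an efficient algorithm under nonlinear pricing. The utilities in Theorem 3 are quasiconcave but need not be concave, so the lower bound on regret does not apply to the subclass of concave income-Lipschitz utilities.

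The upper and lower bounds on the number of bad forecasts differ by one logarithm. It arises in Lemma 5, where each valid triple is learned without help from its neighbours. We expect that it can be removed.

CONJECTURE 1. *For each fixed $d\ge2$ there is a polynomial time algorithm that, for every utility and every sequence of budgets in $\Gamma$, makes $O(\varepsilon^{-(d+1)/2})$ forecasts with gap at least $\varepsilon$.*
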